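\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem*{mainrestated}{Theorem~\ref{thm:main}}
\theoremstyle{definition}
\newtheorem*{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Bin}{\operatorname{Binomial}}
\newcommand{\Poi}{\operatorname{Poisson}}

\newcommand{\maintext}{Let $1\le\kappa\le n$ be integers, and let $D_1,\dots,D_n\in[0,1]$ be independent demands with availability $\alpha$ and throughput $\tau$ at supply $\kappa$. Let $X\sim\Bin(n,p)$, where $p$ is chosen so that $\E[\min(X/\kappa,1)]=\tau$. Then
\[
1-\alpha\le\Prob(X\ge\kappa).
\]
Equality holds when the demands are identically distributed Bernoulli variables.}

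\title{Exact Limits of Throughput and Availability at Integer Supply:\\ \Large Binomial and Poisson demand are the worst cases}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A resource with supply $\kappa$ serves independent demands of at most one unit each. Its availability is the probability that total demand stays below $\kappa$, and its throughput is the expected share of the supply that gets used. We determine the exact tradeoff between the two for every integer supply. With $n\ge\kappa$ demands, binomial total demand has the lowest throughput at every level of availability. With no limit on $n$, the worst case is Poisson. At integer supply this proves a conjecture of Ganesh, Hartline, Sinha and vonAllmen (2024), and replaces their family of concentration inequalities by a single optimal one. At every non-integer supply $\kappa>1$ the conjecture is false. There we bound the expected unused supply to within a factor $\lceil\kappa\rceil/\kappa$ of its worst case over all $n$. We apply the results to posted prices for a divisible good and to transaction fee mechanisms.
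\end{abstract}

\section{Introduction}

Ganesh, Hartline, Sinha and vonAllmen \cite{GHSV} posed the \emph{Soup Kitchen Problem}, which can be put as follows.
\begin{quote}
A kitchen has $\kappa$ units of soup for $n$ diners. The diners' demands $D_i\in[0,1]$ are independent, with unknown and possibly different distributions, and they total $D$. The kitchen reports its availability $\alpha=\Prob(D<\kappa)$ and its throughput $\tau=\E[\min(D/\kappa,1)]$. Which reports are too poor to be explained by any such population of diners?
\end{quote}

Either number alone can be poor: heavy demand ruins availability and light demand ruins throughput. For both to be poor, total demand would have to be widely dispersed, and independence limits its dispersion. A complete answer to the problem is a curve giving the least possible throughput at each availability. Ganesh et al.\ proved lower bounds on this curve and conjectured that Poisson demand traces it. This paper finds the curve for every integer supply and every number of diners.

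\subsection*{Results}

The main theorem of \cite{GHSV} (their Theorem~3) says that, for each nonnegative convex $f$ that is strictly increasing at $\kappa$,
\begin{equation}\label{eq:old}
1-\alpha\le\frac{\E[f(X')]}{f(\kappa)},\qquad X'\sim\Bin(n,\kappa\tau/n).
\end{equation}
Our main theorem removes the function $f$ and bounds unavailability by a binomial tail probability.

\begin{mainrestated}
\maintext
\end{mainrestated}

The theorem places no condition on the mean demand, which may lie below, at or above the supply. The bound is attained for every $\tau$, so no better bound in terms of $(n,\kappa,\tau)$ exists. For integers $1<\kappa<n$ and $0<\tau<1$, it is strictly smaller than \eqref{eq:old} for every $f$ (Proposition~\ref{prop:strict}). The gain does not fade as supply grows. With unrestricted $n$ and availability $1/2$, the best choice of $f$ in \eqref{eq:old} allows an expected unused supply of about $\sqrt{2\kappa/\pi}$. The true worst case is asymptotically half of that.

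Theorem~\ref{thm:main} is a special case of an inequality for every real supply $\kappa>1$, in which any almost sure bound $M\ge\kappa$ on total demand takes the place of $n$ (Theorem~\ref{thm:general}).

The proof of \eqref{eq:old} bounds the indicator of $\{D\ge\kappa\}$ by a convex function, which loses something even when $D$ is binomial. We instead study an instance that violates the claimed bound by as much as possible. Its demands take at most two values each, and they satisfy first-order optimality conditions with a common multiplier. We turn these conditions into a one-parameter family of inequalities for the law of $D$. An explicit weighted integral of the family then shows that the instance satisfies the bound after all.

\subsection*{Characterization of Throughput versus Availability}

The conjecture of \cite{GHSV} asserts that, for any independent up-to-unit demands, some Poisson total demand has availability and throughput that are both no larger. (An infinite Poisson mean stands for the pair $(0,1)$.) We settle it for every supply $\kappa>0$:
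\begin{quote}
\emph{The conjecture holds at supply $\kappa$ if and only if $\kappa\le1$ or $\kappa$ is an integer.}
\end{quote}
The case $\kappa\le1$ is immediate, since $\tau\ge1-\alpha$ always and Poisson demand then gives equality. The substance is the integer case, Theorem~\ref{thm:poisson}. The remaining supplies fail for a simple reason: unit demands can be shrunk until $\lceil\kappa\rceil$ of them fit the supply exactly.

For non-integer $\kappa>1$ we do not find the exact curve. We prove a bound in terms of the gamma distribution that interpolates between the Poisson curves. At every availability, it overstates the worst expected unused supply over all $n$ by a factor of at most $\lceil\kappa\rceil/\kappa$ (Proposition~\ref{prop:fractional}).

\subsection*{Applications}

Ganesh et al.\ show that throughput guarantees yield welfare guarantees for posted prices. Section~\ref{sec:prices} inserts the new curve into their reduction. They also model the event that a blockchain's fee mechanism must fall back on an auction as a failure of availability. Section~\ref{sec:fees} revisits their Ethereum example, where the exact curve roughly halves the bound on the frequency of this event.

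\subsection*{Related Work}

Chawla, Devanur and Lykouris \cite{CDL} analyze static prices for demands in $\{0,1\}$. They reduce the worst case to Bernoulli demands of equal bias, and then to a Poisson limit. As observed in \cite{GHSV}, their analysis gives the tradeoff curve for such demands. It adjusts two biases at a time and relies on total demand being an integer. Theorems~\ref{thm:main} and~\ref{thm:poisson} show that at integer supply, fractional demands create no worse case.

Hoeffding \cite{H56} proved the convex comparison with the binomial law that underlies \eqref{eq:old}. Bentkus \cite{Bentkus} bounded upper tails of bounded sums by a constant multiple of interpolated binomial tails. These results take the mean $\E[D]$ as given, whereas we know only the truncated mean $\E[\min(D,\kappa)]$.

Ling \cite{Ling} recently proved the conjecture of Samuels \cite{Samuels}, which gives the least value of $\Prob(D<\kappa)$ for independent nonnegative summands with prescribed means and $\kappa>\E[D]$. Han and Nie \cite{HN} refine that bound using $\E[D\mid D<\kappa]$. Our theorem also relates these two quantities, but under different hypotheses: the summands are bounded and their means are free. Ling's proof conditions a weighted Bernoulli sum on staying below the threshold, and uses the fact that its conditional variance is nonnegative; see also \cite{MS}. Lemma~\ref{lem:family} below uses the same conditioning and a related covariance inequality. Chi, Sun and Wang \cite{CSW} extract conditional moments from optimality conditions in a problem about identically distributed summands. The reduction to two-point laws is classical \cite{H55,Samuels}.

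\section{The Soup Kitchen Problem}

\subsection{Model}

An \emph{instance} consists of finitely many independent demands $D_1,\dots,D_n\in[0,1]$ with sum $D$. Availability $\alpha$ and throughput $\tau$ at supply $\kappa$ are as in the introduction. It is convenient to replace throughput by the \emph{waste}
\[
W=\E[(\kappa-D)_+]=\kappa(1-\tau),
\]
where $y_+=\max(y,0)$. We seek the largest waste at a given availability.

The benchmark curve is defined for real numbers $1<\kappa\le M$. For $p\in[0,1]$ let
\[
b(p)=\frac{p^{\kappa-1}(1-p)^{M-\kappa}}{\mathrm{B}(\kappa,M-\kappa+1)},\qquad
A(p)=\int_p^1 b(u)\,du,\qquad
w(p)=(\kappa-Mp)A(p)+p(1-p)b(p),
\]
so that $b$ is a beta density. Define $V_{\kappa,M}$ on $[0,1]$ by $V_{\kappa,M}(A(p))=w(p)$. The following facts are checked in the appendix.

\begin{lemma}\label{lem:curve}
Let $1<\kappa\le M$ and $V=V_{\kappa,M}$.
\begin{enumerate}
\item[(a)] $V$ is continuous and strictly increasing, with $V(0)=0$ and $V(1)=\kappa$.
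\item[(b)] For $0<p<1$, $V$ is differentiable at $A(p)$, and
\[
\theta_p:=V'(A(p))=p+\frac{MA(p)}{b(p)}>1,\qquad
m_p:=\kappa-\frac{w(p)}{A(p)}=\frac{Mp(\theta_p-1)}{\theta_p-p}.
\]
\item[(c)] If $\kappa$ and $M$ are integers, then $A(p)$ and $w(p)$ are the availability and waste of $\Bin(M,p)$ demand.
\end{enumerate}
\end{lemma}

For an unlimited number of diners, let $G$ be a gamma variable with shape $\kappa$ and scale $1$. Define
\[
V_{\kappa,\infty}\bigl(\Prob(G>\lambda)\bigr)=\E[(G-\lambda)_+],\qquad\lambda\in[0,\infty].
\]
This function also increases continuously and strictly from $0$ to $\kappa$.

\subsection{Limits of Throughput and Availability}

All of our upper bounds come from the following inequality.

\begin{theorem}\label{thm:general}
Let $1<\kappa\le M$ be real numbers. Every instance with $D\le M$ almost surely satisfies
\[
W\le V_{\kappa,M}(\alpha).
\]
\end{theorem}

Taking $M=n$ gives the main theorem.

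\begin{theorem}\label{thm:main}
\maintext
\end{theorem}

\begin{proof}
If $\kappa=1$, then $1-\alpha\le\tau=\Prob(X\ge1)$. If $\kappa>1$, Lemma~\ref{lem:curve} shows that $p$ exists and is unique, and that $W=w(p)=V_{\kappa,n}(A(p))$. Theorem~\ref{thm:general} and strict monotonicity give $\alpha\ge A(p)=\Prob(X<\kappa)$. For identically distributed Bernoulli demands, $D$ has the law of $X$.
\end{proof}

Letting $M\to\infty$ gives a bound that does not involve $n$.

\begin{theorem}\label{thm:poisson}
For every real $\kappa>1$, every instance satisfies $W\le V_{\kappa,\infty}(\alpha)$. If $\kappa$ is an integer, this says that
\[
1-\alpha\le\Prob(Y\ge\kappa),
\]
where $Y$ is Poisson with its mean in $[0,\infty]$ chosen so that $\E[\min(Y/\kappa,1)]=\tau$. In that case binomial instances approach the bound as $n\to\infty$.
\end{theorem}

The next two statements compare the main theorem with \eqref{eq:old} and describe non-integer supply.

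\begin{proposition}\label{prop:strict}
Let $1<\kappa<n$ be integers and $0<\tau<1$. Take $X$ as in Theorem~\ref{thm:main} and $X'$ as in \eqref{eq:old}. If $f:\mathbb{R}_+\to\mathbb{R}_+$ is convex, positive at $\kappa$ and nondecreasing on $[\kappa,\infty)$, then
\[
\Prob(X\ge\kappa)<\frac{\E[f(X')]}{f(\kappa)}.
\]
\end{proposition}

\begin{proposition}\label{prop:fractional}
Let $\kappa>1$ be a non-integer and $0<\alpha<1$. Let $W^*$ be the supremum of the waste over instances with availability $\alpha$ and any number of diners. Then
\[
\frac{\kappa}{\lceil\kappa\rceil}\,V_{\kappa,\infty}(\alpha)\le W^*\le V_{\kappa,\infty}(\alpha).
\]
Moreover, some instance with availability $\alpha$ has strictly lower throughput than every Poisson total demand with availability at most $\alpha$.
\end{proposition}

To see the size of the improvement, take $\alpha=1/2$ and let $n\to\infty$ in \eqref{eq:old}, so that $X'$ becomes $Y'\sim\Poi(\kappa\tau)$. The strongest functions $f$ have the form $(x-\beta)_+$ \cite[Lemma~1]{GHSV}. For these, \eqref{eq:old} rearranges to $W\le\E|Y'-\beta|$. By the central limit theorem, the best $\beta$ allows a waste of $(1+o(1))\sqrt{2\kappa/\pi}$ as $\kappa\to\infty$. In contrast, $V_{\kappa,\infty}(1/2)=(1+o(1))\sqrt{\kappa/(2\pi)}$, whether or not $\kappa$ is an integer.

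At non-integer supply, Theorem~\ref{thm:poisson} does not improve on \eqref{eq:old} everywhere. As $\tau\to0$ with $\kappa$ fixed, its bound on $1-\alpha$ has order $\tau^{\kappa}$, while \eqref{eq:old} with $\beta=\lfloor\kappa\rfloor$ has order $\tau^{\lceil\kappa\rceil}$.

\subsection{Analysis of Throughput and Availability}

This section proves Theorem~\ref{thm:general}. Theorem~\ref{thm:poisson} and the two propositions are proved in the appendix. Fix $1<\kappa\le M$ and write $V=V_{\kappa,M}$. For $\theta>1$ put
\[
g(r)=(r-\theta)\,\one\{r>0\},
\]
so that $\E[g(\kappa-D)]=W-\theta\alpha$.

\begin{definition}
An instance is \emph{$\theta$-stationary} if $0<\alpha<1$ and the following two conditions hold.
\begin{enumerate}
\item $D=s+\sum_i a_iZ_i$, where $s\ge0$, $0<a_i\le1$, $s+\sum_i a_i\le M$, and the $Z_i$ are finitely many independent Bernoulli variables with means $\pi_i\in(0,1)$.
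\item For each $i$, the variable $R_i=\kappa-s-\sum_{j\ne i}a_jZ_j$ satisfies
\begin{equation}\label{eq:stationary}
\E[g(R_i)-g(R_i-a_i)]=0.
\end{equation}
\end{enumerate}
\end{definition}

The first step is to show that only such instances need to be considered.

\begin{lemma}\label{lem:reduction}
If some instance with $D\le M$ almost surely has $W>V(\alpha)$, then there is an instance with $W>V(\alpha)$ that is $\theta$-stationary for $\theta=V'(\alpha)$.
\end{lemma}

\begin{proof}
Let $\bar d_i$ be the essential supremum of $D_i$. By independence, $\sum_i\bar d_i\le M$. With the other demands fixed, $(\alpha,W)=\E[h(D_i)]$ for a bounded measurable map $h:[0,\bar d_i]\to\mathbb{R}^2$. This mean lies in the convex hull of the range of $h$. By Carath\'eodory's theorem, we can give $D_i$ a law on at most three points of $[0,\bar d_i]$ without changing $(\alpha,W)$. Do so for each $i$ in turn, and call the resulting supports $S_i$.

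Now maximize $W-V(\alpha)$ over all product laws on $\prod_i S_i$. All of them have $D\le M$. The objective is continuous on a compact product of simplices, so the maximum is attained, and it is positive. Choose a maximizer whose demands have the fewest atoms in total. It has $0<\alpha<1$, because $\alpha=0$ forces $W=0=V(0)$, and $\alpha=1$ gives $W\le\kappa=V(1)$.

Suppose some demand has three atoms. Then there is a nonzero perturbation of their masses that preserves both the total mass and $\alpha$. It is feasible in both directions and $W$ is affine along it, so $W$ is constant along it by maximality. Following it until a mass vanishes gives a maximizer with fewer atoms, a contradiction.

Hence each demand takes at most two values. Collecting their lowest values into $s$ gives the first condition of the definition. Finally, each $\pi_i$ lies in $(0,1)$, so the derivative of $W-V(\alpha)$ with respect to $\pi_i$ vanishes. With $\theta=V'(\alpha)$, that derivative equals $\E[g(R_i-a_i)-g(R_i)]$.
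\end{proof}

To use \eqref{eq:stationary}, we look for expressions that can be compared pointwise with $g(r)-g(r-a)$. For $x\ge0$ define the test function
\[
\phi_x(r)=\left(\frac{1+\theta x}{(1+x)^{r}}-1\right)\one\{r>0\}.
\]
It is chosen so that \eqref{eq:point2} below is an equality when $a=1$ and $r$ is an integer, as is the case for binomial demand at integer supply. The next lemma shows that fractional values of $a$ and $r$ can break the equality in only one direction.

\begin{lemma}\label{lem:pointwise}
For $\theta>1$, $x\ge0$, $0<a\le1$ and $r\in\mathbb{R}$,
\begin{align}
g(r)-g(r-a)&\le\one\{r>0\}-\theta\,\one\{0<r\le a\},\label{eq:point1}\\
\phi_x(r-a)-(1+ax)\phi_x(r)&\le x\bigl(g(r)-g(r-a)\bigr).\label{eq:point2}
\end{align}
\end{lemma}

\begin{proof}
If $r\le0$, every term vanishes. Otherwise $g(r)-g(r-a)$ equals $a$ for $r>a$, and $r-\theta$ for $0<r\le a$. This gives \eqref{eq:point1}.

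For \eqref{eq:point2} we use Bernoulli's inequality, $(1+x)^t\le1+tx$ for $t\in[0,1]$. If $r>a$, the left side of \eqref{eq:point2} is
\[
\frac{1+\theta x}{(1+x)^r}\bigl((1+x)^a-(1+ax)\bigr)+ax\le ax.
\]
If $0<r\le a$, then $\phi_x(r-a)=0$. Since $r\le1<\theta$,
\[
\phi_x(r)\ge\frac{1+\theta x}{1+rx}-1=\frac{x(\theta-r)}{1+rx}\ge\frac{x(\theta-r)}{1+ax},
\]
which is \eqref{eq:point2} in this case.
\end{proof}

Next we combine these inequalities over the diners. The result no longer mentions the individual sizes $a_i$ or probabilities $\pi_i$.

\begin{lemma}\label{lem:family}
Consider a $\theta$-stationary instance, and let $m=\E[D\mid D<\kappa]$. Suppose that $p\in(0,1)$ satisfies $m\le Mp(\theta-1)/(\theta-p)$, and put $u(x)=p(1+x)/(1+px)$. Then for every $x\ge0$,
\[
\E\bigl[(Mu(x)-D)\,\phi_x(\kappa-D)\bigr]\ge0.
\]
\end{lemma}

\begin{proof}
For $L>0$ and $t\in[0,1]$, let $T_L(t)=Lt/(1-t+Lt)$. This map multiplies the odds of $t$ by $L$. It fixes $0$ and $1$, is nondecreasing in $t$ and in $L$, and is concave in $t$ when $L\ge1$. It also satisfies $T_L\circ T_{L'}=T_{LL'}$. Fix $x$, and write $\Phi=\phi_x(\kappa-D)$ and $c=\theta/(\theta-1)$.

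\medskip\noindent\emph{Step 1: an upper bound on $\E[D\Phi]$.}
Fix $i$, and put $L_i=1+a_ix$ and $\psi_j=\E[\Phi\mid Z_i=j]$. Evaluate \eqref{eq:point2} at $r=R_i$ and $a=a_i$, and take expectations. By \eqref{eq:stationary} we get $\psi_1\le L_i\psi_0$. Whatever the signs of $\psi_0$ and $\psi_1$, it follows that
\[
(1-\pi_i+L_i\pi_i)\,\pi_i\psi_1\le L_i\pi_i\bigl((1-\pi_i)\psi_0+\pi_i\psi_1\bigr).
\]
That is, $\E[Z_i\Phi]\le T_{L_i}(\pi_i)\,\E[\Phi]$. Multiplying by $a_i$ and summing gives
\begin{equation}\label{eq:sum}
\E[D\Phi]\le\mu\,\E[\Phi],\qquad\text{where }\mu=s+\sum_i a_iT_{L_i}(\pi_i).
\end{equation}

\medskip\noindent\emph{Step 2: $\E[\Phi]\ge0$.}
On the event $\{D<\kappa\}$, $\Phi$ is a nondecreasing function of $D$, so its conditional covariance with $D$ is nonnegative. Off that event, $\Phi=0$. Hence $\E[D\Phi]\ge m\,\E[\Phi]$, and \eqref{eq:sum} gives $(\mu-m)\,\E[\Phi]\ge0$. Now $\mu\ge\E[D]$ because each $L_i\ge1$, and $\E[D]>m$ because $0<\alpha<1$. Therefore $\E[\Phi]\ge0$.

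\medskip\noindent\emph{Step 3: $\mu\le Mu(x)$.}
Let $q_i=\Prob(Z_i=1\mid D<\kappa)$, so that $m=s+\sum_i a_iq_i$. From \eqref{eq:point1} and \eqref{eq:stationary} we get $\theta\,\Prob(0<R_i\le a_i)\le\Prob(R_i>0)$. Since $\Prob(R_i>0)\ge\alpha>0$, this reads
\[
\ell_i:=\frac{\Prob(R_i>a_i)}{\Prob(R_i>0)}\ge\frac1c.
\]
Bayes' rule gives $q_i=T_{\ell_i}(\pi_i)$, and so $\pi_i\le T_c(q_i)$. With $L=c(1+x)$ we obtain
\[
\mu\le s\,T_L(1)+\sum_i a_iT_L(q_i)\le M\,T_L(m/M).
\]
The second inequality is Jensen's, with weight $s/M$ at $1$, weight $a_i/M$ at $q_i$, and the remaining weight at $0$. The hypothesis on $p$ says that $m/M\le T_{1/c}(p)$. Thus $T_L(m/M)\le T_{1+x}(p)=u(x)$.

\medskip
The three steps together give $\E[D\Phi]\le\mu\,\E[\Phi]\le Mu(x)\,\E[\Phi]$.
\end{proof}

The last ingredient is a weighting of these inequalities under which the integrand becomes linear in the demand.

\begin{lemma}\label{lem:integral}
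Let $0<p<1$ and $\theta=\theta_p$, let $u(x)$ be as in Lemma~\ref{lem:family}, and put
\[
\omega(x)=\frac{(1+x)^{\kappa-1}}{(1+\theta x)(1+px)^M},\qquad C=\int_0^\infty\omega(x)\,dx.
\]
Then $0<C<\infty$, and for every $0\le d<\kappa$,
\[
\int_0^\infty\omega(x)\,(Mu(x)-d)\,\phi_x(\kappa-d)\,dx=C\,(d-m_p).
\]
\end{lemma}

\begin{proof}
Since $\kappa\le M$, we have $\omega(x)=O(x^{-2})$, so $C$ is finite. By the definition of $\phi_x$,
\[
\omega(x)\,\phi_x(\kappa-d)=\frac{(1+x)^{d-1}}{(1+px)^M}-\omega(x).
\]
We integrate each of the two terms against $Mu(x)-d$. The first gives an exact derivative. As $d<M$,
\begin{equation}\label{eq:first}
\int_0^\infty(Mu(x)-d)\frac{(1+x)^{d-1}}{(1+px)^M}\,dx
=\left[-\frac{(1+x)^d}{(1+px)^M}\right]_0^\infty=1.
\end{equation}

For the second term, the formula for $m_p$ in Lemma~\ref{lem:curve} gives
\[
Mu(x)-m_p=\frac{Mp(1-p)}{\theta-p}\cdot\frac{1+\theta x}{1+px}.
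\]
Substitute $u=u(x)$ in the integral that defines $A(p)$. We have $1-u=(1-p)/(1+px)$ and $du=p(1-p)(1+px)^{-2}\,dx$, so
\[
\frac{A(p)}{b(p)}=p(1-p)\int_0^\infty\frac{(1+x)^{\kappa-1}}{(1+px)^{M+1}}\,dx.
\]
These two identities and the formula for $\theta_p$ yield
\[
\int_0^\infty\omega(x)\,(Mu(x)-m_p)\,dx=\frac{M}{\theta-p}\cdot\frac{A(p)}{b(p)}=1.
\]
Hence $\int_0^\infty\omega(x)(Mu(x)-d)\,dx=1+C(m_p-d)$. Subtracting this from \eqref{eq:first} proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Suppose the theorem fails, and take the instance given by Lemma~\ref{lem:reduction}. Choose $p\in(0,1)$ with $A(p)=\alpha$, so that the instance is $\theta_p$-stationary. With $m=\E[D\mid D<\kappa]$,
\[
\alpha(\kappa-m)=W>V(\alpha)=\alpha(\kappa-m_p).
\]
Thus $m<m_p$, and Lemma~\ref{lem:family} applies. Multiply its conclusion by $\omega(x)$ and integrate over $x\ge0$. The expectation is a finite sum over values $d<\kappa$ of $D$, so Lemma~\ref{lem:integral} applies term by term and gives
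\[
0\le C\,\E\bigl[(D-m_p)\,\one\{D<\kappa\}\bigr]=C\alpha\,(m-m_p)<0.
\]
This contradiction proves the theorem.
\end{proof}

\section{Multi-Unit Posted-Price Mechanisms}\label{sec:prices}

\subsection{Model}

We use the model of \cite[Section~3]{GHSV}. A seller offers $K$ units of a divisible good at one nonnegative price per unit. Agents have quasi-linear utilities and independent random value functions $v_i:[0,1]\to\mathbb{R}$ with $v_i(0)=0$. They arrive in an order chosen by an adversary who sees the values. Each buys a utility-maximizing quantity, assumed to exist, from the stock that remains.

Let $D_i$ be the quantity that agent $i$ would buy from an unlimited stock, and let
\[
\delta=\Prob(D-D_i>K-1\text{ for some }i).
\]
Write $\mathrm{APX}$ for the expected welfare of the mechanism and $\mathrm{OPT}$ for that of the best offline allocation.

\subsection{Results}

Proposition~4 of \cite{GHSV} states that
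\begin{equation}\label{eq:welfare}
\frac{\mathrm{APX}}{\mathrm{OPT}}\ge\min\left(\frac{\E[\min(D,K-1)]}{K},\,1-\delta\right).
\end{equation}
Theorem~\ref{thm:poisson} bounds the first term in terms of the second.

\begin{corollary}\label{cor:welfare}
For every real $K>2$ and every price,
\[
\frac{\mathrm{APX}}{\mathrm{OPT}}\ge\min\left(\frac{K-1-V_{K-1,\infty}(1-\delta)}{K},\,1-\delta\right).
\]
If $K$ is an integer, the first term equals $\E[\min(Y,K-1)]/K$, where $Y$ is Poisson with $\Prob(Y\ge K-1)=\delta$.
\end{corollary}

\begin{proof}
At supply $\kappa=K-1$ we have $\alpha\le1-\delta$. Hence $W\le V_{\kappa,\infty}(\alpha)\le V_{\kappa,\infty}(1-\delta)$. Substitute $\E[\min(D,K-1)]=\kappa-W$ in \eqref{eq:welfare}. The last claim follows from \eqref{eq:duality} in the appendix.
\end{proof}

For integer $K$, this is the Poisson welfare curve that \cite{GHSV} plot as a benchmark for their bounds. Corollary~\ref{cor:welfare} makes it a guarantee.

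The corollary also relates the divisible setting to the unit-demand one. Let $\rho_k$ be the ratio that \cite{CDL} obtain for $k$ indivisible units. It is the common value of $\Prob(Y<k)$ and $\E[\min(Y,k)]/k$ at the Poisson mean that makes them equal. For integer $K\ge3$, any price with $1-\delta=\rho_{K-1}$ earns at least a fraction $(1-1/K)\rho_{K-1}$ of $\mathrm{OPT}$.

\section{Transaction fee mechanism design}\label{sec:fees}

In the blockchain application of \cite{GHSV}, the supply is the capacity of a block, measured in units of the largest transaction. When demand at the posted fee exceeds the capacity, space is assigned by an emergency auction with weaker incentive properties. For Ethereum they take a capacity of 30 million gas and a largest transaction of 750{,}000 gas, so $\kappa=40$.

At a throughput of $60\%$, their best bound guarantees an availability of $99.66\%$. This permits an emergency auction about once in 300 blocks. The Poisson demand with this throughput has mean about $24.002$, and numerically $\Prob(Y\ge40)\approx0.00174$. Theorem~\ref{thm:poisson} therefore guarantees an availability above $99.82\%$, or at most about one emergency auction in 575 blocks. Binomial demand approaches this rate, so a stronger guarantee would need assumptions beyond independence and the size limit.

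\section{Conclusions and future work}

At integer supply, the soup kitchen problem has the same answer for up-to-unit demands as for unit demands. The worst case is binomial for a given number of diners, and Poisson in the limit.

Two questions remain open. The first is the exact curve at non-integer supply $\kappa>1$, where Proposition~\ref{prop:fractional} leaves a factor of $\lceil\kappa\rceil/\kappa$ in the waste. The second concerns the unit of supply that is lost in \eqref{eq:welfare}. We do not know whether a posted price can always achieve the full ratio $\rho_K$ when $K$ is an integer and the value functions are concave.

\appendix
\section{Proofs for Section 2}

\begin{proof}[Proof of Lemma~\ref{lem:curve}]
On $(0,1)$ we have $A'=-b$ and $\bigl(p(1-p)b(p)\bigr)'=(\kappa-(M+1)p)\,b(p)$. Hence
\[
w'(p)=-MA(p)-p\,b(p)<0.
\]
As $p$ goes from $0$ to $1$, $A$ falls continuously and strictly from $1$ to $0$, and $w$ does so from $\kappa$ to $0$. This proves (a), and it gives $\theta_p=w'(p)/A'(p)=p+MA(p)/b(p)$. Since $\kappa>1$,
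\[
\frac{A(p)}{b(p)}\ge\int_p^1\left(\frac{1-u}{1-p}\right)^{M-\kappa}du=\frac{1-p}{M-\kappa+1}>\frac{1-p}{M},
\]
so $\theta_p>1$. Also
\[
m_p=Mp-p(1-p)\frac{b(p)}{A(p)}=Mp-\frac{Mp(1-p)}{\theta_p-p}=\frac{Mp(\theta_p-1)}{\theta_p-p},
\]
which completes (b).

For (c), let $X\sim\Bin(M,p)$. The function $b$ is the density of the $\kappa$-th smallest of $M$ independent uniform variables on $[0,1]$, so $A(p)=\Prob(X<\kappa)$. Put $t_j=j\binom{M}{j}p^j(1-p)^{M-j+1}$. Then $t_{j+1}-t_j=(Mp-j)\,\Prob(X=j)$ for $0\le j<M$. Summing over $j<\kappa$ gives
\[
\E[(Mp-X)\,\one\{X<\kappa\}]=t_\kappa=p(1-p)b(p).
\]
Adding $(\kappa-Mp)A(p)$ to both sides gives $\E[(\kappa-X)_+]=w(p)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:poisson}]
Write $b_M,A_M,w_M$ to show the dependence on $M$, and let $\gamma(y)=y^{\kappa-1}e^{-y}/\Gamma(\kappa)$ be the density of $G$. For $y>0$ we have $b_M(y/M)/M\to\gamma(y)$ as $M\to\infty$. By Scheff\'e's lemma, $A_M(y/M)\to\Prob(G>y)$. Consequently
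\[
w_M(y/M)\to(\kappa-y)\,\Prob(G>y)+y\gamma(y)=\E[(G-y)_+],
\]
where the equality follows from $(y\gamma(y))'=(\kappa-y)\gamma(y)$.

Let $\alpha=\Prob(G>\lambda)\in(0,1)$ and take $0<y<\lambda<y'$. For large $M$ we have $A_M(y'/M)<\alpha<A_M(y/M)$, and therefore
\[
w_M(y'/M)<V_{\kappa,M}(\alpha)<w_M(y/M).
\]
Letting $M\to\infty$ and then $y,y'\to\lambda$ gives
\begin{equation}\label{eq:limit}
\lim_{M\to\infty}V_{\kappa,M}(\alpha)=V_{\kappa,\infty}(\alpha).
\end{equation}
This also holds, trivially, for $\alpha\in\{0,1\}$. Theorem~\ref{thm:general} applies for every $M\ge\max(n,\kappa)$, so $W\le V_{\kappa,\infty}(\alpha)$.

Now let $\kappa$ be an integer and $Y_\lambda\sim\Poi(\lambda)$. Then $G$ is distributed as the $\kappa$-th arrival time of a unit-rate Poisson process, and
\begin{equation}\label{eq:duality}
\Prob(G>\lambda)=\Prob(Y_\lambda<\kappa),\qquad
\E[(G-\lambda)_+]=\E[(\kappa-Y_\lambda)_+].
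\end{equation}
The second identity holds because both sides equal $\kappa$ at $\lambda=0$ and have derivative $-\Prob(Y_\lambda<\kappa)$. So the Poisson variable $Y$ in the theorem satisfies
\[
V_{\kappa,\infty}(\Prob(Y<\kappa))=W\le V_{\kappa,\infty}(\alpha),
\]
which gives $\Prob(Y<\kappa)\le\alpha$. By \eqref{eq:limit} and Lemma~\ref{lem:curve}(c), binomial instances approach the bound.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:strict}]
Here $0<p<1$. If the right derivative $f'(\kappa^+)$ is zero, then $\kappa$ minimizes $f$. The right side of the claim is then at least $1$, while the left side is less than $1$.

Otherwise put $\beta=\kappa-f(\kappa)/f'(\kappa^+)<\kappa$. As in \cite[Lemma~1]{GHSV}, convexity and nonnegativity give $f(x)/f(\kappa)\ge(x-\beta)_+/(\kappa-\beta)$. Since $\kappa<n$, we have $\kappa\tau=\E[\min(X,\kappa)]<np$. We can therefore couple the two binomials so that $X'\le X$ always and $0=X'<X$ with positive probability. Then
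\begin{align*}
\E[(X'-\beta)_+]&=\kappa\tau-\beta+\E[(\beta-X')_+]\\
&\ge\kappa\tau-\beta+\E[(\beta-X)_+]\\
&=\E[(\min(X,\kappa)-\beta)_+]\\
&\ge(\kappa-\beta)\,\Prob(X\ge\kappa).
\end{align*}
The first inequality is strict if $\beta>0$. The second is strict if $\beta\le0$, because $\Prob(X=1)>0$ and $1<\kappa$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:fractional}]
The upper bound is Theorem~\ref{thm:poisson}. Let $k=\lceil\kappa\rceil$. For $n\ge k$, choose $X\sim\Bin(n,p)$ with $\Prob(X<k)=\alpha$, and let $D=(\kappa/k)X$. This is the total demand of an instance. At supply $\kappa$ it has availability $\alpha$ and waste $(\kappa/k)V_{k,n}(\alpha)$. By \eqref{eq:limit},
\[
W^*\ge\frac{\kappa}{k}\,V_{k,\infty}(\alpha).
\]

For the lower bound it remains to show that $V_{k,\infty}\ge V_{\kappa,\infty}$. For $y>0$, the slope of $V_{\kappa,\infty}$ at $\Prob(G>y)$ is
\[
\frac{\Prob(G>y)}{\gamma(y)}=\int_0^\infty(1+t/y)^{\kappa-1}e^{-t}\,dt.
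\]
Both this slope and $\Prob(G>y)$ decrease in $y$, so $V_{\kappa,\infty}$ is convex. Moreover, $\E[(G-y)_+]\ge V_{\kappa,\infty}(\Prob(G>y))$ for all real $y$, with equality for $y\ge0$. Let $H$ be an independent gamma variable of shape $k-\kappa$ and scale $1$, so that $G+H$ has shape $k$. Choose $\lambda$ with $\Prob(G+H>\lambda)=\alpha$. By Jensen's inequality,
\[
V_{k,\infty}(\alpha)=\E[(G+H-\lambda)_+]\ge\E\bigl[V_{\kappa,\infty}\bigl(\Prob(G>\lambda-H\mid H)\bigr)\bigr]\ge V_{\kappa,\infty}(\alpha).
\]

Finally, by \eqref{eq:duality} at supply $k$, this $\lambda$ satisfies $\Prob(Y_\lambda<k)=\alpha$. The instances above have throughput $1-V_{k,n}(\alpha)/k$, which tends to $\E[\min(Y_\lambda/k,1)]$. A Poisson variable is below $\kappa$ exactly when it is below $k$. So any Poisson demand with availability at most $\alpha$ has mean at least $\lambda$, and its throughput is at least
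\[
\E[\min(Y_\lambda/\kappa,1)]>\E[\min(Y_\lambda/k,1)].
\]
The inequality is strict because $\Prob(Y_\lambda=1)>0$ and $1<\kappa<k$. Taking $n$ large proves the last claim.
\end{proof}

\end{document}
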